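# One Sampling Worker Can Slow Batch Multistart Superexponentially

Claude

*Autonomous unpublished manuscript*

**Abstract**

The batch multistart algorithm of Larson and Wild gives each free worker the best admissible starting point. We ask how long this rule can make a local minimum wait. We work on the unit cube as the dimension $n$ grows, with a fixed number of workers and a local method whose runs have polynomial length and ignore isolated samples. For $(cn/\log n)^n$ batches, the algorithm's critical distance rejects almost no samples, and the priority rule acts as a cutoff on function values. We exhibit a quartic with two minima on which adding one sampling worker raises the time to find both from polynomial to $(\Theta(n/\log n))^n$ batches, with high probability, if each minimum attracts its half of the cube and run lengths diverge. Under further conditions on the local method, we determine the constant in the base. Giving every second run to the oldest admissible sample restores a polynomial bound.

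## 1 Introduction

We study the time that a parallel multistart method needs to identify a given local minimum of

$$\underset{x}{\text{minimize}}\ f(x)\qquad\text{subject to } x\in\mathcal D=[0,1]^n. \tag{1}$$

The method is the batch algorithm BAMLM of Larson and Wild [8]. It has $w_S$ workers that only draw uniform samples and $w_L$ workers that perform local runs. A point may start a run only if no better point lies within a critical distance of it. When several points qualify, the one with the smallest value goes first.

**Why the priority rule?** The analysis in [8] never uses the order in which points are served. If only finitely many runs are requested, then each is eventually started, whatever the order. The waiting time does depend on the order, however. While qualifying points arrive faster than runs finish, a point of moderate value can be overtaken again and again.

**Why high dimension?** The critical distance is meant to make qualifying points rare. It is calibrated as though balls of that radius lay inside the domain, whereas in high dimension almost all of their volume lies outside. As Section 3.1 shows, this effect is already strong at the size of the 57-variable experiment in [8].

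Our results concern $n\to\infty$ with the number of workers fixed. They assume that runs have polynomial length and do not consult isolated samples (Assumption 1). Suppose that each run takes $T$ batches and that the algorithm's tolerances exclude negligible volume. Then, after a transient and for $(cn/\log n)^n$ batches, runs start essentially only in the lowest $w_L/(w_ST)$ fraction of the domain, ranked by $f$. We call this cutoff the *water level*.

We then consider a quartic with two minima and a local method, with diverging run lengths, for which each minimum attracts its half of the cube. Three local workers find both minima in polynomially many batches. Adding one sampling worker gives the configuration tested in [8], and the time becomes $(\Theta(n/\log n))^n$. If runs take $n^{b+o(1)}$ batches and move away from the boundary (Assumption 2), the time is

$$\Bigl((\kappa_b+o(1))\,\frac{n}{\log n}\Bigr)^n$$

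for an explicit constant $\kappa_b$. All of these statements hold with probability tending to one.

Section 5.2.1 of [8] remarks that more workers cannot lengthen the search for a given minimum. That remark has extra local workers in mind. Our example shows that it fails for an extra sampler.

The paper is organized as follows. Section 2 reviews earlier work and states the algorithm. Section 3 locates the water level for a general objective. Section 4 determines the waiting time for the quartic. Section 5 analyzes a modified priority rule, and Section 6 concludes.

## 2 Background

We review related results and then fix the model.

### 2.1 Guarantees for multistart methods

The critical distance comes from multilevel single linkage (MLSL) [12]. Later work relaxed the assumptions of MLSL [10] and extended it to batch evaluations [8], asynchronous evaluations [9], and noisy objectives [6]. These guarantees concern a fixed problem as the number of samples tends to infinity. They do not say when a given minimum is found. Complexity bounds for finding all minima are available for a different approach, based on polynomial approximation [13]. We know of no earlier waiting-time bound for best-first MLSL with limited workers.

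Several of our ingredients have precedents. The closest geometric work is that of Zhigljavsky and Noonan [14, 15]. They use approximations and simulation to show that fixed-dimension asymptotics describe coverings of a high-dimensional cube poorly. We need a rigorous bound for arbitrary centers, and we obtain it with a weight function of the kind used for lower bounds in rate–distortion theory [2].

Long waits for low-priority jobs are classical in queueing theory [1, 3]. So are slowdowns from extra processors in scheduling and branch-and-bound [5, 7]. The original MLSL can deliberately discard all but a fixed fraction of the best samples [12], and the water level is an unintended version of that step. Our contribution is to show that the algorithm of [8] overloads its own queue and to determine how long the overload lasts.

### 2.2 Notation

The numbers $w_S\ge0$, $w_L\ge1$, $w=w_S+w_L$, $\sigma>0$, and $a>0$ are fixed. Other data, including the continuous function $f$, may depend on $n$. Estimates are asserted for large $n$, and "w.h.p." means with probability tending to one. We write $\Phi$ for the standard normal distribution function, and $\gamma$ for positive constants that may change from line to line.

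The samples $X_1,X_2,\dots$ are independent and uniform on $\mathcal D$, and they are used in this order. Let $\mathcal S_k$ and $\mathcal L_k$ be the samples and the local-run points evaluated before batch $k\ge1$. Set $\mathcal H_k=\mathcal S_k\cup\mathcal L_k$ and $N_k=|\mathcal S_k|$. The critical distance in batch $k$ is $r_k=r(N_k)$, where

$$\operatorname{vol}B(0;r(N))=\sigma\,\frac{\log N}{N}. \tag{2}$$

This radius decreases for $N\ge3$. Stirling's formula gives

$$\operatorname{vol}B(0;s\sqrt n)\le(2\pi e s^2)^{n/2}\le2\sqrt n\,\operatorname{vol}B(0;s\sqrt n). \tag{3}$$

Put $s(N)=r(N)/\sqrt n$ and $K(\kappa)=\lceil(\kappa n/\log n)^n\rceil$. By (2) and (3), $s(N)\le1/2$ for all $N\ge3$, and

$$N^{1/n}\sim\frac{\kappa n}{\log n}\quad\Longrightarrow\quad s(N)\sim\frac1{\kappa\sqrt{2\pi e}}\,\frac{\log n}{n}. \tag{4}$$

### 2.3 The batch algorithm

We restate Table 1 and Algorithms 2 and 3 of [8]. Points are initially *unmarked*. A point is *eligible* if it is unmarked, at least $\mu$ from the boundary, and at least $\nu$ from every minimizer identified so far. An *$r_k$-descent path* is a sequence in $\mathcal H_k$ with decreasing values and steps of length at most $r_k$.

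A sample is *admissible* if it is eligible and no better point of $\mathcal H_k$ lies within $r_k$ of it. A local point must pass the same tests and three more:

- It is not in an active run.
- It has not been declared stationary.
- It can be reached by an $r_k$-descent path from an eligible sample that has no better sample within $r_k$. The oldest such sample is its *sponsor*.

> **Algorithm 1: Best-first batch multistart [8]**
>
> Evaluate $N_0$ samples. Then, in each batch $k=1,2,\dots$:
>
> 1. Each sampling worker evaluates a new sample.
> 2. Each local worker with an active run evaluates that run's next point.
> 3. Each remaining local worker, in turn, starts a run at the admissible point of least value, with ties broken by age. That point and its sponsor, if any, are marked. If no point is admissible, the worker evaluates a new sample.

We assume $\max\{3,w\}\le N_0=O(n)$. The algorithm in [8] has $N_0=w$. Its implementation begins with $10n$ points, which we model by $10n$ samples.

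A sample is *touched* in batch $k$ if it belongs to $\mathcal S_k$, is unmarked when the batch begins, and has another point of $\mathcal H_k$ within $r_k$.

**Assumption 1.** *The local method, which may use an independent random seed, satisfies the following for every history it is shown.*

*(A) Each run occupies its worker for between $T_-$ and $T_+$ batches, where $1\le T_-\le T_+\le n^a$. If it reports a point, that point is a local minimizer and is no worse than the starting point.*

*(B) Deleting from the history a sample that is unmarked and has never been touched does not change what the method does.*

Part (B) allows the method to reuse every local point, every marked sample, and every touched sample. Neither part restricts where the method evaluates $f$.

Each run marks exactly one previously unmarked sample. Hence, if $R_k$ is the number of runs started in batches $1,\dots,k$,

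$$k\le|\mathcal H_k|\le(1+T_+)N_k,\qquad w_S(k-1)\le N_k-N_0\le w(k-1),\qquad R_k\le w_L+\frac{w_L(k-1)}{T_-}. \tag{5}$$

## 3 The water level

Throughout, we set

$$c=\frac1{90(a+3)},\qquad K_\circ=K(c).$$

We first show that almost no sample is touched in the first $K_\circ$ batches. We then analyze the resulting queue.

### 3.1 How little the critical distance covers

Formula (2) is designed to give each sample about $\sigma\log N$ neighbors. For $n=57$, $N=10^5$, and $\sigma=5$, this target is about 58, and $r(N)^2<2.82$. For independent uniform $U,U'\in[0,1]$,

$$\mathbb E e^{-9(U-U')^2}\le\sqrt{\pi/9}-(1-e^{-9})/9<0.48.$$

By Markov's inequality, the actual expected number of neighboring samples is below $10^5e^{9\cdot2.82}(0.48)^{57}<0.01$.

Local points also block samples, and we do not know where they lie. We therefore need a bound that holds for arbitrary centers.

**Lemma 1.** *Let $0<s\le1/2$, and let $V$ be a union of $m$ balls of radius $s\sqrt n$, each of volume $v$. Then*

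$$\operatorname{vol}(V\cap\mathcal D)\le(2\sqrt n\,mv)^{1/2}e^{-ns/14}.$$

*Proof.* Let $\phi$ be the $N(0,s^2)$ density. Define $g$ on $[0,1]$ to be $7/5$ on $[0,s]$, $8/9$ on $(s,2s]$, and $1$ elsewhere. Since $\phi(u-s)\phi(u+s)=\phi(u)^2/e$, the arithmetic–geometric mean inequality gives

$$\phi(u-s)+\tfrac19\phi(u+s)\ge\tfrac{2}{3\sqrt e}\,\phi(u)\ge\tfrac25\phi(u).$$

Integrate this with $u=t-y$ over $t\in[0,s]$. For every real $y$ we obtain

$$\int_0^1g(t)\phi(t-y)\,dt\le\int_{-s}^1\phi(t-y)\,dt\le1.$$

We also have $\int_0^1 dt/g(t)=1-9s/56\le e^{-s/7}$.

Let $g_n(x)=\prod_ig(x_i)$. On a ball of radius $s\sqrt n$ with center $z$, we have $\prod_i\phi(x_i-z_i)\ge(2\pi es^2)^{-n/2}$. The integral of $g_n$ over the part of that ball in $\mathcal D$ is therefore at most $(2\pi es^2)^{n/2}\le2\sqrt n\,v$. By Cauchy–Schwarz,

$$\operatorname{vol}(V\cap\mathcal D)^2\le\int_{V\cap\mathcal D}g_n\int_{\mathcal D}\frac1{g_n}\le2\sqrt n\,mv\,e^{-ns/7}.\qquad\square$$

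Call a sample *exposed* if it is touched in some batch $k\le K_\circ$. The history depends on the samples, so Lemma 1 does not apply directly. We remove this dependence by leaving one sample out.

**Lemma 2.** *Under Assumption 1, each $X_i$ is exposed with probability at most $n^{-a-2}$. Moreover, w.h.p., for every $N\ge1$ at most $n^{-a-1/2}N$ of $X_1,\dots,X_N$ are exposed.*

*Proof.* Run a second copy of the algorithm with the same samples and seed, in which $X_i$ is counted in $N_k$ but is withheld from the history. Denote its quantities by tildes. This copy is independent of $X_i$.

Suppose that $X_i$ is first touched in batch $k$. In each earlier batch in which it was present, it had no neighbor and was not chosen. Having no neighbor, it did not affect the admissibility of any other point. Not being chosen, it did not affect any worker's choice. By Assumption 1(B), it did not affect any run. Induction on the batches gives $\mathcal H_k=\tilde{\mathcal H}_k\cup\{X_i\}$ and $N_k=\tilde N_k$. Thus an exposed $X_i$ lies in the set

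$$V=\bigcup_{k\le K_\circ}\ \bigcup_{z\in\tilde{\mathcal H}_k}B(z;r(\tilde N_k)),$$

which is independent of $X_i$.

Group the batches according to $M\le\tilde N_k<2M$, where $M=3\cdot2^j\le2wK_\circ$. There are $O(n\log n)$ groups. Histories are nested, so by (5) each group contributes at most $2(1+T_+)M$ centers, with radii at most $r(M)$. By (4) and $14\sqrt{2\pi e}<60$,

$$e^{-ns(M)/14}\le e^{-ns(2wK_\circ)/14}\le n^{-3(a+3)/2}.$$

Since $\log M=O(n\log n)$, Lemma 1 yields

$$\operatorname{vol}(V\cap\mathcal D)\le n^{1+o(1)}\,n^{a/2+3/4+o(1)}\,n^{-3(a+3)/2}\le n^{-a-2}.$$

For the second claim, let $\Sigma$ be the sum of $1/i$ over all exposed $X_i$. Only indices $i\le2wK_\circ$ occur, so $\mathbb E\Sigma\le n^{-a-1+o(1)}$. Hence $\Sigma\le n^{-a-1/2}$ w.h.p. At most $N\Sigma$ of the first $N$ samples are exposed. $\square$

### 3.2 Which points start runs

For $y\le\infty$, let $E(y)$ be the set of $x\in\mathcal D$ with $f(x)<y$ that are at least $\mu$ from the boundary and at least $\nu$ from every local minimizer. In the first $K_\circ$ batches, an unexposed sample in $E(\infty)$ is admissible until it is marked. It cannot be a sponsor, so it is marked only by starting a run itself.

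**Theorem 1.** *Let Assumption 1 hold and fix $\epsilon\in(0,1)$. For a level $y$, which may depend on $n$, put $q=\operatorname{vol}E(y)$ and $\bar q=\operatorname{vol}\{x\in\mathcal D:f(x)<y\}$.*

*(A) Suppose that $w_SqT_-\ge(1+\epsilon)w_L$ and $q(N_0+k_0)\to\infty$, where $k_0\ge1$. Then w.h.p. every run started in batches $k_0,\dots,K_\circ$ starts at a value below $y$.*

*(B) Suppose that $w_S\bar qT_+\le(1-\epsilon)w_L$, and let $A\subseteq E(y)$ have volume $p\ge n^{-a}$. Then, for any $\omega\to\infty$, w.h.p. a run starts in $A$ within $\omega T_+(N_0+1/p)$ batches.*

When $T_-\sim T_+\sim T$ and $q\sim\bar q$, the two conditions meet at $q=w_L/(w_ST)$.

*Proof.* (A) Choose $\epsilon'>0$ with $1-2\epsilon'>1/(1+\epsilon)$, and set $m=N_0+k_0-1$. The proportion of $X_1,\dots,X_N$ lying in $E(y)$ is a reverse martingale in $N$. By the maximal inequality, it is at least $(1-\epsilon')q$ for all $N\ge m$, except with probability at most $1/(\epsilon'^2qm)\to0$.

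The hypothesis implies $q\ge n^{-a}/w_S$. By Lemma 2, w.h.p. each $\mathcal S_k$ with $k\ge k_0$ therefore contains at least $(1-2\epsilon')qN_k$ unexposed samples in $E(y)$. On the other hand, (5) gives

$$R_k\le w_L+\frac{qN_k}{1+\epsilon}<(1-2\epsilon')qN_k.$$

One of these samples is thus unmarked throughout batch $k$. If $k\le K_\circ$, it is admissible, so every point chosen in that batch has value below $y$.

(B) We may assume $\omega\le n$. Set

$$m=\lceil\sqrt\omega\,(N_0+1/p)\rceil,\qquad t=\lceil\omega^{1/4}T_+m\rceil.$$

W.h.p. some $X_i$ with $i\le m$ lies in $A$. Since $mn^{-a-2}\to0$, w.h.p. none of the first $m$ samples is exposed. Let $k_1$ be the first batch with $N_{k_1}\ge m$. Then $k_1\le(1+T_+)m$ and $N_{k_1}\le m+w$.

Suppose that $X_i$ stays unmarked during the $t$ batches beginning with $k_1$. It is then admissible throughout, so no local worker draws a sample. At least $w_L(t/T_+-1)$ runs therefore start in these batches, all at values below $y$. Each marks a different sample of index at most $m+w+w_St$. That sample either has value below $y$ or is a sponsor, and sponsors are exposed. Hence, w.h.p., our supposition implies

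$$w_L(t/T_+-1)\le m+w+Z+n^{-a-1/2}(m+w+w_St),$$

where $Z$ counts the indices $j\in(m+w,\,m+w+w_St]$ with $f(X_j)<y$.

The variable $Z$ is binomial with mean at most $(1-\epsilon)w_Lt/T_+$. The other terms on the right are $o(t/T_+)$, and $t/T_+\to\infty$. By Chebyshev's inequality, the displayed inequality fails w.h.p. Thus $X_i$ starts a run by batch $k_1+t\le\omega T_+(N_0+1/p)$. $\square$

## 4 The cost of one sampling worker

We now apply Theorem 1 to a specific problem and determine when the overload ends.

### 4.1 A quartic with two minima

Let

$$f(x)=h(x_1)+\frac1n\sum_{i=2}^n\bigl(x_i-\tfrac12\bigr)^2,\qquad h\bigl(\tfrac12+u\bigr)=75u^4+20u^3-12u^2. \tag{6}$$

Since $h'(\frac12+u)=300u(u+\frac25)(u-\frac15)$, there are exactly two local minimizers. They are $(0.1,\frac12,\dots,\frac12)$ and $x^*=(0.7,\frac12,\dots,\frac12)$, and both are nondegenerate. We have $f(x^*)=-1/5$. On $[0,\frac14]$ we have $h<-3/4$, so

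$$x_1\le\tfrac14\quad\Longrightarrow\quad f(x)<-\tfrac12. \tag{7}$$

In this section $f$ is given by (6), $N_0=10n$, $\mu=o(1/n)$, and $\nu\le1/4$. Let $\tau$ be the batch in which a run first reports $x^*$.

**Assumption 2.** *The local method behaves as follows on (6).*

*(A) A run started in one of the halves $\{x_1<\frac12\}$ and $\{x_1>\frac12\}$ stays in that half and reports its minimizer.*

*(B) For a fixed $\delta>0$, every local point lies in $[\delta,1-\delta]^n$ or within $n^{-2}$ of a marked sample.*

Part (A) says that the basins are those of the gradient flow. Part (B) describes a method that builds a small difference stencil at its starting sample and then leaves the boundary, for example by repeatedly halving its distance to the minimizer. We use (B) only for the exact constant.

**Theorem 2.** *Let Assumption 1 hold.*

*(A) If $w_S=0$ and Assumption 2(A) holds, then $\tau\le\omega nT_+$ w.h.p. for any $\omega\to\infty$.*

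*(B) If $w_S\ge1$ and $T_-\to\infty$, then $\tau\ge K_\circ$ w.h.p.*

*Proof.* The tolerances $\mu$ and $\nu$ exclude volume $o(1)$. For (A), apply Theorem 1(B) with $y=\infty$ and $A=E(\infty)\cap\{x_1>\frac12\}$. For (B), apply Theorem 1(A) with $y=-1/2$ and $k_0=1$. Here $q\ge1/4-o(1)$ by (7), and a run started below $-1/2$ cannot report $x^*$. $\square$

The choice $N_0=w\ge3$ does not remove the delay. With probability at least $4^{-w}-o(1)$, all initial samples are unexposed and lie in $E(-1/2)$. They then occupy the local workers for $T_-$ batches, and Theorem 1(A) applies with $k_0=T_-+1$. Hence $\mathbb E\tau\ge(4^{-w}-o(1))K_\circ$ under the hypotheses of Theorem 2(B).

### 4.2 Samples near the boundary

The samples that stay isolated longest are those close to unusually many faces of the cube. The overload lasts until they arrive more slowly than runs finish. To count them, we replace balls by Gaussians. Let $G$ be a standard normal vector in $\mathbb R^n$.

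**Lemma 3.** *Let $Q\subseteq\mathbb R^n$ be measurable, with $tQ\subseteq Q$ for $0<t\le1$. Let $\psi(r)$ be the fraction of $B(0;r)$ that lies in $Q$, and fix $\epsilon\in(0,1)$.*

*(A) If $r\ge s\sqrt n$, then $\psi(r)\le3\,\mathbb P[sG\in Q]$.*

*(B) If $r\le(1-\epsilon)s\sqrt n$, then $\psi(r)\ge\mathbb P[sG\in Q]-e^{-\gamma n}$.*

*Proof.* The function $\psi$ is nonincreasing. The vector $G$ has the law of $\chi U$, where $U$ is uniform in the unit ball and $\chi^2$ is an independent chi-square variable with $n+2$ degrees of freedom. Thus $\mathbb P[sG\in Q]=\mathbb E\psi(s\chi)$. Part (A) follows from $\mathbb P[\chi\le\sqrt n]\to1/2$. Part (B) follows from $\mathbb P[\chi<(1-\epsilon)\sqrt n]\le e^{-\gamma n}$. $\square$

Define

$$\Pi_s(x)=\prod_{i=2}^n\mathbb P\bigl[x_i+sG_i\in[0,1]\bigr],\qquad\Lambda(\beta)=2\int_0^\infty\bigl(\Phi(t)^{-\beta}-1\bigr)\,dt.$$

The function $\Lambda$ is finite, convex, and differentiable on $\mathbb R$. It is positive for $\beta>0$ and grows exponentially as $\beta\to\infty$. For $b>0$ we may therefore define the positive constants

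$$\theta_b=\sup_{\beta>b}\frac{\beta-b}{\Lambda(\beta)},\qquad\kappa_b=\frac1{\theta_b\sqrt{2\pi e}}. \tag{8}$$

Numerical quadrature gives $\kappa_1\approx0.68$.

**Lemma 4.** *Fix $\theta>0$ and let $s=\theta\log n/n$. Let $X$ be uniform on $\mathcal D$ or on $[\mu,1-\mu]^n$.*

*(A) If $\theta<\theta_b$, then $\mathbb P[\Pi_s(X)\le n^{-1+\eta}]\le n^{-b-\eta}$ for some fixed $\eta>0$.*

*(B) If $\theta>\theta_b$, then $\mathbb P[\Pi_s(X)\le n^{-1-\eta}]\ge n^{-b+\eta}$ for some fixed $\eta>0$.*

*Proof.* The function $p(t)=\mathbb P[t+sG_1\in[0,1]]$ is symmetric about $1/2$. On $[0,\frac12]$ it equals $\Phi(t/s)+O(e^{-1/(8s^2)})$. Since $\mu=o(s)$, the average of $p^{-\beta}$ over $[0,1]$ or $[\mu,1-\mu]$ is $1+s\Lambda(\beta)+o(s)$. So $W=-\log\Pi_s(X)$ satisfies

$$\mathbb Ee^{\beta W}=n^{\theta\Lambda(\beta)+o(1)}\qquad\text{for each }\beta\in\mathbb R. \tag{9}$$

(A) Choose $\beta>b$ with $\beta-\theta\Lambda(\beta)>b$. Markov's inequality bounds the probability by $n^{-\beta(1-\eta)+\theta\Lambda(\beta)+o(1)}$, which suffices for small $\eta$.

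(B) The limiting exponent in (9) is finite and differentiable everywhere. The Gärtner–Ellis theorem [4, Theorem 2.3.6] then gives, for every nonempty open set $O$,

$$\liminf_{n\to\infty}\frac{\log\mathbb P[W/\log n\in O]}{\log n}\ge-\inf_OI,\qquad I(u)=\sup_{\beta\in\mathbb R}\{\beta u-\theta\Lambda(\beta)\}.$$

Let $I_+$ be the same supremum restricted to $\beta\ge0$. It is attained, and $I_+$ is finite and convex, hence continuous. By (8), $\beta-\theta\Lambda(\beta)<b$ for every $\beta\ge0$. Thus $I_+(1)<b$, and we can choose $\eta>0$ with $I_+(1+2\eta)<b-\eta$.

The functions $I$ and $I_+$ agree to the right of $\theta\Lambda'(0)$, and $I$ vanishes at that point. Hence $\inf_{u>1+\eta}I(u)\le I_+(1+2\eta)$. Taking $O=(1+\eta,\infty)$ completes the proof. $\square$

A neighbor blocks a sample only if it is better, so we also need a lower bound on the volume of better points.

**Lemma 5.** *Fix $\theta>0$ and $\epsilon\in(0,1)$. Let $s=\theta\log n/n$ and $r\le(1-\epsilon)s\sqrt n$. For every $x\in\mathcal D$ with $\sum_{i\ge2}(x_i-\frac12)^2\ge n/20$,*

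$$\operatorname{vol}\{z\in B(x;r)\cap\mathcal D:f(z)<f(x)\}\ge\bigl(\Pi_s(x)/9-e^{-\gamma n}\bigr)\operatorname{vol}B(0;r).$$

*Proof.* Let $L=\max_{[0,1]}|h''|$ and

$$Q=\Bigl\{z\in\mathcal D-x:\ \nabla f(x)^Tz+Lz_1^2+\frac1n\sum_{i\ge2}z_i^2<0\Bigr\}.$$

Then $tQ\subseteq Q$ for $0<t\le1$, and $f(x+z)<f(x)$ for $z\in Q$. We have $sG\in Q$ whenever the following three events occur:

1. $|G_1|\le1$ and $h'(x_1)G_1\le0$;
2. $x_i+sG_i\in[0,1]$ for all $i\ge2$, and $\sum_{i\ge2}(x_i-\frac12)G_i<-(L+2)ns/2$;
3. $\|G\|^2\le2n$.

The first event keeps $x_1+sG_1$ in $[0,1]$, because $-h'$ points inward near both endpoints. It has probability at least $1/3$ and is independent of the second. The third fails with probability at most $e^{-\gamma n}$.

For the second event, condition on $x_i+sG_i\in[0,1]$ for all $i\ge2$, which has probability $\Pi_s(x)$. The $G_i$ become independent truncated normals, and $(x_i-\frac12)\mathbb EG_i\le0$. Each truncation interval contains $[0,1]$ or $[-1,0]$. The variances are therefore bounded below, and the third absolute moments bounded above, by absolute constants.

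The sum in event 2 thus has nonpositive mean and variance of order $n$, while its threshold is $-O(\log n)$. By the Berry–Esseen theorem, its conditional probability is at least $1/2-o(1)\ge1/3$, uniformly in $x$. Lemma 3(B) now gives the claim. $\square$

### 4.3 The waiting time

**Theorem 3.** *Let $w_S\ge1$ and $b>0$, and let Assumption 1 hold.*

*(A) If $T_+\le n^{b+o(1)}$ and Assumption 2(A) holds, then $\tau\le K(\kappa)$ w.h.p. for every $\kappa>\kappa_b$.*

*(B) If $T_-\ge n^{b-o(1)}$ and Assumption 2(B) holds, then $\tau\ge K(\kappa)$ w.h.p. for every $0<\kappa<\kappa_b$.*

*In particular, if Assumption 2 holds and $T_\pm=n^{b+o(1)}$, then*

$$\frac{\log n}{n}\,\tau^{1/n}\longrightarrow\kappa_b\quad\text{in probability.}$$

Part (A) with $b=a$, together with Theorem 2(B), gives $\tau=(\Theta(n/\log n))^n$ without Assumption 2(B).

*Proof.* (A) Put $K=K(\kappa)$. Since $\kappa>\kappa_b$ is arbitrary, it suffices to prove $\tau\le2K+T_+$ w.h.p.

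We first show that some local worker finds no admissible point during batches $K,\dots,2K$. In these batches $K\le N_k\le3wK$, so $r_k\ge r:=r(3wK)$. Let $Z$ count the indices $i\le3wK$ for which none of $X_1,\dots,X_K$ is both better than $X_i$ and within $r$ of it. Every run started in these batches marks a different sample counted by $Z$.

Choose $\theta$ with $1/(\kappa\sqrt{2\pi e})<\theta<\theta_b$, and set $s=\theta\log n/n$. By (4), Lemma 5 applies to $r$. Its condition on $x$ fails only on a set of volume $e^{-\gamma n}$, by Hoeffding's inequality. By Lemma 4(A), $\Pi_s(x)>n^{-1+\eta}$ outside a set of volume $n^{-b-\eta}$. Moreover, $(K-1)\operatorname{vol}B(0;r)\ge10n$ by (2). A sample outside both exceptional sets is therefore counted with conditional probability at most $\exp(-n^\eta)$.

It follows that $\mathbb EZ\le6wKn^{-b-\eta}$, and hence $(Z+1)T_+<K$ w.h.p. A local worker spends at most $(Z+1)T_+$ of these batches on runs. So w.h.p. it finds no admissible point in some batch $k\in[K,2K]$.

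We next show that a run has started in $\{x_1>\frac12\}$ by that moment. For a small constant $\gamma$, the cube of half-width $\gamma/\sqrt n$ about $x^*$ lies in $\{f\le f(x^*)+1/(16n)\}$. Its volume times $K$ tends to infinity, so w.h.p. it contains one of the first $K$ samples. By exchangeability, the best of the first $K$ samples in $\{x_1>\frac12\}$ w.h.p. has index above $K/n$.

On these events, the best sample $\hat x$ of $\mathcal S_k\cap\{x_1>\frac12\}$ also has index above $K/n$. It satisfies $\hat x_1=0.7+o(1)$ and $|\hat x_i-\frac12|\le\frac14$ for $i\ge2$. Since its arrival, the critical distance has been at most $r(K/n)=o(1)$.

Suppose that no run has started in this half. Then the half contains no local point, and $x^*$ has not been reported. Thus $\hat x$ has never had a better neighbor, so it has never been a sponsor and is unmarked. It is more than $\mu$ from the boundary and more than $\nu$ from the other minimizer. It is therefore admissible, which is a contradiction. A run has thus started in this half, and it reports $x^*$ by batch $2K+T_+$.

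(B) By the proof of Theorem 2(B), w.h.p. all runs in the first $K_\circ$ batches start below $-1/2$. We may assume $\kappa>c$, and we extend this conclusion to batches $K_\circ\le k\le K:=K(\kappa)$. In each such batch, $M\le N_k<2M$ for one of the $O(n)$ values $M=2^jK_\circ\le2wK$.

Choose $\theta$ with $\theta_b<\theta<1/(\kappa\sqrt{2\pi e})$, and set $s=\theta\log n/n$. By (4), all these $M$ satisfy $s\sqrt n\le r(M)=O(\log n/\sqrt n)$. With $\eta$ from Lemma 4(B), let

$$C=\{x\in[\mu,1-\mu]^n:\ x_1\le\tfrac14,\ \Pi_s(x)\le n^{-1-\eta}\}.$$

Then $\operatorname{vol}C\ge n^{-b+\eta}/5$. Each $x\in C$ has a coordinate $i\ge2$ within $\sqrt s$ of $0$ or $1$, since otherwise $\Pi_s(x)=1-o(1)$. So $x$ is more than $r(M)$ from $[\delta,1-\delta]^n$ and more than $\nu$ from both minimizers.

Put $\rho=r(M)+n^{-2}$. Let $Y_M$ count the indices $i\le M$ such that $X_i\in C$ and no other sample among the first $2M$ lies within $\rho$ of $X_i$. We have $(\rho/r(M))^n\le2$. For $x\in C$, Lemma 3(A) with $Q=\mathcal D-x$ gives

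$$2M\operatorname{vol}(B(x;\rho)\cap\mathcal D)\le12\,\sigma\,n^{-1-\eta}\log M=o(1).$$

Hence $\mathbb EY_M\ge Mn^{-b+\eta}/10$.

The counted samples are more than $\rho$ apart, so a ball of radius $\rho$ contains at most $3^n$ of them. Moving one sample therefore changes $Y_M$ by at most $3^n+1$. McDiarmid's inequality [11] states that a function of $m$ independent variables with differences bounded by $d$ falls $t$ below its mean with probability at most $\exp(-2t^2/(md^2))$. Thus

$$\mathbb P\bigl[Y_M<Mn^{-b+\eta}/20\bigr]\le\exp\Bigl(-\frac{Mn^{-2b}}{400(3^n+1)^2}\Bigr).$$

Since $M\ge K_\circ$, w.h.p. $Y_M\ge Mn^{-b+\eta}/20$ for all our values of $M$.

Now consider a batch with $M\le N_k<2M$. By (5), $R_k\le Mn^{-b+o(1)}<Y_M$, so some counted sample is unmarked throughout the batch. No other sample lies within $r_k+n^{-2}$ of it. By Assumption 2(B), no local point lies within $r_k$ of it. It is therefore admissible, and its value is below $-1/2$ by (7). Every run begun in this batch starts below $-1/2$ and cannot report $x^*$. $\square$

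## 5 A priority rule with polynomial waiting time

Theorem 2(A) suggests one remedy, which is to use no dedicated sampler. The following rule works for every division of the workers. It changes neither the critical distance nor the admissibility tests.

> **Algorithm 2: Alternating priority**
>
> Proceed as in Algorithm 1, numbering runs in the order in which they start. Start each even-numbered run at the oldest admissible sample, if there is one.

**Theorem 4.** *Let $f$ be continuous and let Assumption 1 hold. Let $A\subseteq E(\infty)$ have volume $p\ge n^{-a}$. For any $\omega\to\infty$, Algorithm 2 w.h.p. starts a run in $A$ within $\omega T_+/p$ batches.*

*Proof.* Lemma 2 used only one property of the priority rule: deleting a point that was not chosen does not alter the choice. Algorithm 2 has this property, so the lemma applies.

We may assume $\omega\le n$. Set $m=\lceil\sqrt\omega/p\rceil$. W.h.p. some unexposed $X_i$ with $i\le m$ lies in $A$. By (5), it is in the history by batch $(1+T_+)m$. From then until it is marked, it is admissible, so a run starts at least once in every $T_+$ batches. Every second run marks a new member of $\{X_1,\dots,X_i\}$. Thus $X_i$ starts a run within $2mT_+$ further batches, and $4mT_+\le\omega T_+/p$. $\square$

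In the setting of Section 4, under Assumption 2(A), this gives $\tau\le\omega T_+$ w.h.p. for any $\omega\to\infty$.

## 6 Conclusion

The best-first rule plays no part in the asymptotic guarantees for batch multistart, but in high dimension it can determine when a minimum is found. Under Assumption 1, the critical distance rejects almost no samples for superexponentially many batches, wherever the local method places its points. A dedicated sampler can then overload the local workers. For the quartic (6), under Assumption 2 and with runs of length $n^{b+o(1)}$, the resulting wait is governed by the constant (8). Alternating between value and age removes the delay.

Three limitations remain. First, our theorems are asymptotic in $n$, the general constant $c$ is not optimized, and we report no experiments. The calculation for $n=57$ shows only that samples rarely block one another at that size. Second, Assumption 1(B) excludes model-based methods that draw on distant, isolated samples, as the solver used in [8] may do. Third, we have treated only synchronous batches, and the asynchronous algorithm of [9] is a natural next case.
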